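\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\frakP}{\mathfrak P}
\newcommand{\frakE}{\mathfrak E}
\newcommand{\vphi}{\varphi}
\newcommand{\veps}{\varepsilon}
\newcommand{\ol}{\overline}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Sparse Phase Retrieval from $O(s)$ Measurements]{Sparse Phase Retrieval from $O(s)$ Measurements\\ above the Nyquist Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Philipp showed that $4N-4$ samples of $|p|$ and $|p'|$ on the unit circle determine a polynomial $p$ of degree less than $N$ up to global phase. We prove that for sufficiently dense nodes the degree can be replaced by the number of terms. Among exponential sums with $s\ge2$ terms and unknown frequencies in $[0,\Omega]$, phase retrieval is possible from $|p|$ and $|p'|$ at any $\Omega L/\pi+Cs\log^2(2+\Omega L/s)$ points of an interval of length $L$, whereas $\lceil\Omega L/\pi\rceil+s-2$ points may fail. In particular, $O(s)$ consecutive equispaced samples suffice at each fixed rate above $\Omega/\pi$, and no number suffices at or below it. For arbitrary polynomials, neither of Philipp's two sample counts can be lowered on the unit circle, although for $N=4$ one sample of $|p'''|$ brings the total down to eleven.
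\end{abstract}

\maketitle

\section{Introduction}
In phase retrieval one observes only the moduli of linear measurements of a signal, and asks whether they identify it up to a unimodular factor. In $\C^N$, a generic system of $4N-4$ measurements does so \cite{cehv}. Philipp \cite{ph} found such a system of Fourier type in the space $\frakP_N$ of polynomials of degree less than $N$: the values of $|p|$ at any $2N-1$ points of the unit circle $\T$, together with those of $|p'|$ at any $2N-3$ points of $\T$, determine $p\in\frakP_N$ up to global phase. In optical terms, these are samples of two diffraction patterns, taken with a constant mask and a linear one. (For entire functions, the unsampled data $|p|$, $|p'|$ on a line had been studied by McDonald \cite{md}.) We consider two ways in which one might hope to improve this theorem.

\begin{itemize}
\item[(a)] Do fewer samples suffice if the nodes are well chosen?
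\item[(b)] If $p$ has only $s$ terms, do $O(s)$ samples suffice, regardless of the degree?
\end{itemize}

Our main concern is (b). Its natural setting is the set $\frakE_s(\Omega)$ of exponential sums
$$
p(t)=\sum_{j=1}^s a_je^{i\lambda_jt},\qquad a_j\in\C,\quad\lambda_j\in[0,\Omega],
$$
in which both the coefficients and the frequencies are unknown. If $P\in\frakP_N$ has at most $s$ terms, then $p(t)=P(e^{it})$ lies in $\frakE_s(N-1)$ and $|p'(t)|=|P'(e^{it})|$. We write $p\sim q$ if $q=cp$ with $|c|=1$. A pair $(W,Z)$ of node sets is called \emph{determining} for a class of signals if, for all $p,q$ in the class,
$$
|p|=|q|\text{ on }W\quad\text{and}\quad|p'|=|q'|\text{ on }Z\qquad\Longrightarrow\qquad p\sim q.
$$

The difficulty in (b) is that $|p|^2$ has about $s^2$ terms. Philipp's proof begins by interpolating $|p|^2$ and $|p'|^2$ separately. Combined with the classical bound for zeros of exponential sums \cite[Part III]{ps}, this approach needs $\Omega L/\pi+O(s^2)$ nodes in an interval of length $L$. The methods of \cite{ceg,bp}, which recover generic sums from $|p|$ alone up to trivial ambiguities, also use a number of samples of order $s^2$.

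Smaller counts are known for richer measurements. In \cite[Theorem 4.3]{ctxh} three masks are used, under the assumptions that the frequencies are separated and that no sample of $p$ vanishes. The closest result is that of Bodmann and Abouserie \cite{ba}, who recover every $s$-term sum from $O(s)$ intensities. Besides $|p|$, they measure interferences between the values of $p$ at pairs of nodes which form the edges of a Ramanujan graph. We know of no earlier bound that is linear in $s$ for two masks. Our main result provides one for Philipp's measurements.

\begin{thm}\label{t:main}
There are an absolute constant $C$ and numbers $\eta_s>0$ with the following property. Let $s\ge1$ and $\Omega,L>0$, and let $W$ and $Z$ be subsets of one interval of length $L$. Then $(W,Z)$ is determining for $\frakE_s(\Omega)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $W=Z$ and $\#W\ge\dfrac{\Omega L}{\pi}+Cs\log^2\Big(2+\dfrac{\Omega L}{s}\Big)$;
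\item[(ii)] $\#W\ge\Omega L+Cs$ and $\#Z\ge\Omega L+Cs$;
\item[(iii)] $\Omega L\le\eta_s$, $\#W\ge8s-1$ and $\#Z\ge8s-3$.
\end{enumerate}
\end{thm}

No separation or genericity is required, either of the frequencies or of the nodes. For $m$ consecutive points of spacing $h\le(1-\veps)\pi/\Omega$, condition (i) holds as soon as $\veps m\ge Cs\log^2(2+\pi m/s)$. This gives the following.

\begin{cor}\label{c:grid}
There is an absolute constant $C'$ such that, if $0<\veps<1$, $0<\Omega h\le(1-\veps)\pi$ and $m\ge C'\veps^{-1}\log^2(2/\veps)\,s$, then $W=Z=\{h,2h,\ldots,mh\}$ is determining for $\frakE_s(\Omega)$.
\end{cor}

For instance, $s$-term polynomials in $\frakP_N$ are distinguished from one another, up to global phase, by $|p|$ and $|p'|$ at $O(s)$ consecutive $3N$-th roots of unity. The next theorem shows how little room for improvement is left. Its first part answers (a) in the negative.

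\begin{thm}\label{t:lower}
Let $N,s\ge2$ and $\Omega,L>0$.
\begin{enumerate}
\item[(i)] If $W,Z\subset\T$ and $(W,Z)$ is determining for $\frakP_N$, then $\#W\ge2N-1$ and $\#Z\ge2N-3$. If $W,Z\subset\R$ and $(W,Z)$ is determining for $\frakE_s(\Omega)$, then $\#W\ge2s-1$ and $\#Z\ge2s-3$.
\item[(ii)] There is a set $W\subset[0,L]$ of $\lceil\Omega L/\pi\rceil+s-2$ points such that $(W,\R)$ is not determining for $\frakE_s(\Omega)$.
\item[(iii)] If $\Omega h\ge\pi$, then $(h\Z,\R)$ is not determining for $\frakE_2(\Omega)$.
\end{enumerate}
\end{thm}

Thus the first term in Theorem \ref{t:main}(i) is sharp, the second is sharp up to a constant and the logarithmic factor, and the threshold $\Omega h=\pi$ in Corollary \ref{c:grid} cannot be moved. We do not know whether the logarithmic factor can be removed, nor whether the dependence on $\veps$ in the corollary is necessary. Our constant $C$ is large, $\eta_s$ comes from a compactness argument, and we give no reconstruction algorithm.

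In the proof we never bound the number of zeros of $|p|^2-|q|^2$ or of $|p'|^2-|q'|^2$ individually. We show instead that these two functions \emph{together} obey the growth estimate of a sum with $O(s)$ terms. The reason is that they control a kernel of rank four which has only $4s$ terms in each variable.

Theorem \ref{t:main} is proved in Section \ref{s:proof} and Theorem \ref{t:lower} in Section \ref{s:lower}. In Section \ref{s:eleven} we show by an example that the lower bound $4N-4$ does not extend to samples of higher derivatives.

\section{Proof of Theorem \ref{t:main}}\label{s:proof}
We need four lemmas. The value of the constant $C$ may change from line to line, and $\D(a,r)$ is the closed disc with center $a$ and radius $r$. The first lemma is a standard estimate of Tur\'an type, and its proof by interpolation is classical, cf.\ \cite{ti}. Put
$$
G_n(z):=e^{|\Im z|}\sum_{k=0}^{n-1}\frac{(2|z|)^k}{k!}.
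$$
Since $(2|z|)^k\le n^k(1+2|z|/n)^n$ for $k<n$, we have
\begin{equation}\label{e:G}
G_n(z)\le e^{3|z|}\qquad\text{and}\qquad G_n(z)\le e^{|\Im z|+n}\big(1+2|z|/n\big)^n.
\end{equation}

\begin{lem}\label{l:turan}
If $v$ is an exponential sum with at most $n$ terms and frequencies in $[-1,1]$, then $|v(z)|\le G_n(z)\max_{k<n}|v^{(k)}(0)|$ for all $z\in\C$.
\end{lem}
\begin{proof}
Write $v(z)=\sum_{j=1}^na_je^{i\lambda_jz}$ with distinct $\lambda_j\in[-1,1]$, allowing $a_j=0$. Let $e_k(z)$ be the divided difference of $\lambda\mapsto e^{i\lambda z}$ at $\lambda_1,\ldots,\lambda_{k+1}$, and let $\pi_k(\lambda)=\prod_{l\le k}(\lambda-\lambda_l)$. Newton's interpolation formula gives
$$
v(z)=\sum_{k=0}^{n-1}e_k(z)\sum_{j=1}^na_j\pi_k(\lambda_j).
$$
By the Hermite--Genocchi formula, $|e_k(z)|\le|z|^ke^{|\Im z|}/k!$. The moduli of the coefficients of $\pi_k$ sum to at most $2^k$, and $|\sum_ja_j\lambda_j^l|=|v^{(l)}(0)|$. The claim follows.
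\end{proof}

A function $T(x,y)$ has \emph{rank} at most $r$ if it is a sum of $r$ products $u(x)v(y)$. For entire $T$ we set
$$
\|T\|:=\max_{|x|,|y|\le1}|T(x,y)|,\qquad
\delta_r(T):=\max_{0\le k<r}\ \max_{|z|\le1}\big|(\partial_y^kT)(z,z)\big|,
$$
and $\delta_0(T):=0$. The next lemma says that a polynomial of small rank is controlled by a few derivatives on the diagonal. Its proof uses the reduction of order by Wronskians, which is familiar from zero estimates such as those in \cite{vp}.

\begin{lem}\label{l:rank}
For each $r\ge0$ there is $K_r\ge1$ such that
$$
\|T\|\le K_r^D\,\delta_r(T)
$$
for all $D\ge1$ and all polynomials $T$ of rank at most $r$ and degree at most $D$ in each variable.
\end{lem}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Here $C$ may depend on $r$. Write $T=\sum_{j=1}^ru_j(x)v_j(y)$ with polynomials of degree at most $D$, where $v:=v_r$ satisfies $\max_\T|v|=1$. The polynomial
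$$
T_1(x,y):=v(y)\,\partial_yT(x,y)-v'(y)\,T(x,y)=\sum_{j<r}u_j(x)\,(vv_j'-v'v_j)(y)
$$
has rank at most $r-1$ and degree at most $2D$ in each variable. Leibniz's rule and Bernstein's inequality give $\delta_{r-1}(T_1)\le(2D)^r\delta_r(T)$. Hence $\|T_1\|\le C^D\delta_r(T)$ by the induction hypothesis.

Next we find a circle on which $v$ is not too small. Let $v(z)=c\prod_j(z-\zeta_j)$. Then $|c|\prod_j(1+|\zeta_j|)\ge1$, so that
$$
\min_{|z|=\rho}\log|v(z)|\ge\sum_j\log\frac{\big|\rho-|\zeta_j|\big|}{1+|\zeta_j|}.
$$
For every $a\ge0$ we have $\int_1^2\log\frac{|\rho-a|}{1+a}\,d\rho\ge-4$. Indeed, the integral is at least $-1-\log10$ if $a\le4$, and at least $\log\frac25$ if $a\ge4$. Therefore there is $\rho\in[1,2]$ with $|v|\ge e^{-4D}$ on $\rho\T$.

For $x,y\in\rho\T$, integration along $\rho\T$ yields
$$
T(x,y)=v(y)\left(\frac{T(x,x)}{v(x)}+\int_x^y\frac{T_1(x,\zeta)}{v(\zeta)^2}\,d\zeta\right).
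$$
As $\rho\le2$, we have $|v(y)|\le2^D$, $|T(x,x)|\le4^D\delta_r(T)$ and $|T_1(x,\zeta)|\le16^D\|T_1\|$. Thus $|T|\le C^D\delta_r(T)$ on $\rho\T\times\rho\T$, and the maximum principle completes the induction.
\end{proof}

For an entire function $p$, let $p^*(z):=\ol{p(\ol z)}$. With $p,q\in\frakE_s(\Omega)$ we associate the kernels
$$
X(x,y):=p(x)p^*(y)-q(x)q^*(y),\qquad S(x,y):=\tfrac12\big(X(x,y)+X(y,x)\big)
$$
and the entire functions
\begin{equation}\label{e:fg}
f(z):=S(z,z),\qquad g(z):=(\partial_x\partial_yS)(z,z).
\end{equation}
On $\R$ we have $f=|p|^2-|q|^2$ and $g=|p'|^2-|q'|^2$. The kernel $S$ is symmetric and has rank at most $4$. Differentiating \eqref{e:fg} and using only the symmetry of $S$, we find that on the diagonal
\begin{equation}\label{e:jets}
S=f,\qquad\partial_yS=\tfrac12f',\qquad\partial_y^2S=\tfrac12f''-g,\qquad\partial_y^3S=\tfrac12f'''-\tfrac32g'.
\end{equation}
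Moreover,
\begin{equation}\label{e:zero}
S\equiv0\quad\Longrightarrow\quad p\sim q.
\end{equation}
Indeed, the frequencies of $X(x,y)$ lie in $[0,\Omega]\times[-\Omega,0]$, and those of $X(y,x)$ in $[-\Omega,0]\times[0,\Omega]$. These sets meet only at the origin, where the two coefficients are equal. So $S\equiv0$ forces $X\equiv0$, which means that $p\sim q$.

The following lemma is the central step.

\begin{lem}\label{l:growth}
There is an absolute constant $B$ with the following property. Let $p,q\in\frakE_s(1)$ with $p\not\sim q$, and put
$$
n:=4s,\qquad H:=\max\{|f|,|g|\},\qquad M(a):=\max_{\D(a,2n)}H.
$$
Then $H\not\equiv0$, and
\begin{equation}\label{e:growth}
H(z)\le B^n\Big(1+\frac{|z-a|}{n}\Big)^{2n}e^{|\Im z|}\,M(a)\qquad\text{for all }z\in\C,\ a\in\R.
\end{equation}
\end{lem}
\begin{proof}
Since $\frakE_s(1)$ is invariant under real translations, we may assume $a=0$. Let
$$
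\mu:=\max_{j,k<n}\big|(\partial_x^j\partial_y^kS)(0,0)\big|.
$$
The functions $S(x,\cdot)$ and $(\partial_y^kS)(\cdot,0)$ are linear combinations of $p,p^*,q,q^*$. Applying Lemma \ref{l:turan} to both, we get
\begin{equation}\label{e:S}
|S(x,y)|\le\mu\,G_n(x)G_n(y).
\end{equation}
In particular, $\mu>0$ by \eqref{e:zero}. We claim that
\begin{equation}\label{e:mu}
\mu\le C^nM(0).
\end{equation}

Fix an integer $R\ge100e^6K_4$, and put $D:=Rn$ and
$$
T(x,y):=S(nx,ny)=\sum_{j,k\ge0}c_{jk}x^jy^k.
$$
By \eqref{e:S}, \eqref{e:G} and Cauchy's estimate on the bidisc of radius $R$, we have $|c_{jk}|\le\mu e^{6D}R^{-j-k}$. Let $T_D$ be the part of the series with $j,k\le D$. It has rank at most $4$, since it arises by truncating each factor in the four products which make up $T$. For $|x|,|y|\le2$,
$$
|T-T_D|\le2\mu e^{6D}\sum_{j>D}\Big(\frac2R\Big)^j\sum_{k\ge0}\Big(\frac2R\Big)^k\le4\mu\Big(\frac{2e^6}{R}\Big)^D.
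$$
Cauchy's estimate therefore gives $\delta_4(T-T_D)\le24\mu\,(50K_4)^{-D}$. Since $j!\le n^j$ for $j<n$, we have $\mu\le\max_{j,k<n}|c_{jk}|\le\|T_D\|$. Now Lemma \ref{l:rank} yields
$$
\mu\le K_4^D\,\delta_4(T_D)\le K_4^D\,\delta_4(T)+\frac\mu2.
$$
On $\D(0,n)$, the functions $f$, $g$ and their first three derivatives are bounded by $M(0)$, again by Cauchy's estimate. So \eqref{e:jets} shows that $\delta_4(T)\le2n^3M(0)$. Hence $\mu\le4n^3K_4^{Rn}M(0)$. This proves \eqref{e:mu}, and also that $H\not\equiv0$.

For real $t$, we conclude from \eqref{e:fg}, \eqref{e:S}, \eqref{e:G} and \eqref{e:mu} that
$$
H(t)\le\mu\max_{\D(t,1)}G_n^2\le C^n\big(1+|t|/n\big)^{2n}M(0).
$$
Let $u\in\{f,g\}$. The frequencies of $u$ are differences of numbers in $[0,1]$, so they lie in $[-1,1]$. Consequently $e^{iz}u(z)(1-iz/n)^{-2n}$ is bounded and holomorphic in the upper half-plane. Its modulus is at most $C^nM(0)$ on $\R$, and thus in the whole half-plane by the Phragm\'en--Lindel\"of principle. This is \eqref{e:growth} for $\Im z\ge0$. The case $\Im z\le0$ follows from $u^*=u$.
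\end{proof}

It remains to convert \eqref{e:growth} into a bound for zeros.

\begin{lem}\label{l:zeros}
In the situation of Lemma {\rm\ref{l:growth}}, let $\ell>0$ and $\Lambda:=\log(2+\ell/n)$.
\begin{enumerate}
\item[(i)] At least one of $f$ and $g$ has at most $2e\ell/\pi+Cn\Lambda$ zeros in $[-\ell,\ell]$.
\item[(ii)] The functions $f$ and $g$ have at most $2\ell/\pi+Cn\Lambda^2$ common zeros in $[-\ell,\ell]$.
\end{enumerate}
\end{lem}
\begin{proof}
After scaling $p$ and $q$ we may assume $M(0)=1$. Choose $z_0\in\D(0,2n)$ and $u\in\{f,g\}$ with $|u(z_0)|=1$.

(i) Apply Jensen's formula to $u$ in $\D(z_0,r)$, where $r:=e(\ell+2n)$. Each zero in $[-\ell,\ell]$ contributes at least $1$, and the mean of $|\Im z|$ over the boundary is at most $2r/\pi+2n$. By \eqref{e:growth}, the number of these zeros is at most
$$
n\log B+2n\log(3+r/n)+2r/\pi+2n\le2e\ell/\pi+Cn\Lambda.
$$

(ii) Applying (i) to translates of $p$ and $q$, we see that
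\begin{equation}\label{e:local}
\text{each real interval of length $n$ contains at most $Cn$ common zeros.}
\end{equation}
Put $\rho:=\ell+2n$, $U:=\log H$ and $V(z):=U(z)-|\Im z|$. The function $U$ is subharmonic, and \eqref{e:growth} gives
\begin{equation}\label{e:upper}
V\le Cn\Lambda\quad\text{on }\D(0,\rho+6n).
\end{equation}
Let $a\in[-\rho,\rho]$. Taking $z=z_0$ in \eqref{e:growth}, we find a point $w\in\D(a,2n)$ with $U(w)\ge-Cn\Lambda$. Hence the area mean of $U$ over $\D(w,4n)$ is at least $-Cn\Lambda$, while $U\le Cn\Lambda$ on this disc by \eqref{e:upper}. So the mean of $|U|$ over it is at most $Cn\Lambda$. The disc contains $\D(a,2n)$, and therefore
\begin{equation}\label{e:L1}
\int_{\D(a,2n)}|V|\,dA\le Cn^3\Lambda\qquad\text{for }a\in[-\rho,\rho].
\end{equation}

We now construct a test function. For $z\ne\pm\rho$ let
$$
d(z):=\min_\pm|z\pm\rho|,\qquad
\psi(z):=\max\Big\{0,\,1-\frac2\pi\Big|\operatorname{Arg}\frac{\rho+z}{\rho-z}\Big|\Big\}.
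$$
The function $\psi$ equals $1$ on $(-\rho,\rho)$, vanishes outside $\D(0,\rho)$, and is subharmonic off $[-\rho,\rho]$. It is harmonic in the two open half-discs, where
$$
|\nabla\psi(z)|=\frac{4\rho}{\pi|\rho^2-z^2|}\le\frac2{d(z)}.
$$
Thus, away from $\pm\rho$, the distribution $\Delta\psi$ is a signed measure on $\Gamma:=[-\rho,\rho]\cup\rho\T$ whose density with respect to arc length is at most $4/d$ in modulus.

Fix a smooth probability density $\chi$ supported in $\D(0,1)$, and let $\vphi$ be the convolution of $\psi$ with $n^{-2}\chi(\cdot/n)$. Then $0\le\vphi\le1$, and $\vphi$ is supported in $\D(0,\rho+n)$. The function $\Delta\vphi$ vanishes at distance more than $n$ from $\Gamma$, and it can be negative only within distance $n$ of $[-\rho,\rho]$. Furthermore,
\begin{equation}\label{e:lap}
|\Delta\vphi(z)|\le\frac{C}{n\,(n+d(z))}.
\end{equation}
For $d(z)\le2n$ this follows by differentiating $\chi$. For $d(z)>2n$ it follows from the description of $\Delta\psi$, since $\Gamma\cap\D(z,n)$ has length at most $Cn$.

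Integrating \eqref{e:lap} over the $n$-neighborhood of $\Gamma$ gives $\int|\Delta\vphi|\,dA\le C\Lambda$. The set where $\Delta\vphi<0$ is covered by the discs $\D(\pm(\rho-kn),2n)$ with integers $0\le k\le\rho/n$, and on these $|\Delta\vphi|\le Cn^{-2}/(k+1)$. We use \eqref{e:upper} where $\Delta\vphi\ge0$ and \eqref{e:L1} where $\Delta\vphi<0$, and obtain
$$
\int V\Delta\vphi\,dA\le Cn\Lambda^2+\sum_{0\le k\le\rho/n}\frac{Cn\Lambda}{k+1}\le Cn\Lambda^2.
$$
Also, $\int|\Im z|\,\Delta\vphi\,dA=2\int_\R\vphi\,dt\le4(\rho+n)$.

Let $t_1,\ldots,t_m$ be the common zeros in $[-\ell,\ell]$. Then $U-\sum_j\log|z-t_j|$ extends to a subharmonic function, so that
$$
2\pi\sum_j\vphi(t_j)\le\int U\Delta\vphi\,dA\le4\ell+Cn\Lambda^2.
$$
Finally, $d(t_j)\ge2n$, and the gradient bound gives $1-\vphi(t_j)\le4n/d(t_j)$. By \eqref{e:local}, these errors sum to at most $Cn\Lambda$. Hence $m\le2\ell/\pi+Cn\Lambda^2$.
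\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:main}}]
(i), (ii). After an affine change of variable, the frequencies lie in $[0,1]$ and the interval is $[-\ell,\ell]$ with $2\ell=\Omega L$. Suppose that $p\not\sim q$ have the same samples. Then $f$ vanishes on $W$ and $g$ vanishes on $Z$. In case (i) this contradicts Lemma \ref{l:zeros}(ii), provided that the constant in the theorem is large enough. Since $e<\pi$ and the logarithm is sublinear, the bound in Lemma \ref{l:zeros}(i) is at most $2\ell+C_1n$ with an absolute constant $C_1$. This settles case (ii).

(iii) Fix $s$, put $n=4s$, and scale the interval to $[0,1]$. If no $\eta_s$ exists, there are $\Omega_\nu\to0$ and $p_\nu\not\sim q_\nu$ in $\frakE_s(\Omega_\nu)$ such that the associated functions $f_\nu$ and $g_\nu$ have at least $2n-1$ and $2n-3$ zeros in $[0,1]$, respectively.

The functions $p_\nu,p_\nu^*,q_\nu,q_\nu^*$ solve a common linear differential equation of order $n$ with constant coefficients, whose characteristic roots have modulus at most $\Omega_\nu$. For $j<n$, let $\phi_{\nu,j}$ be the solution whose derivatives of order less than $n$ at $0$ agree with those of $z^j$. Then $\phi_{\nu,j}(z)\to z^j$ locally uniformly, and
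$$
S_\nu(x,y)=\sum_{j,k<n}b^{(\nu)}_{jk}\,\phi_{\nu,j}(x)\phi_{\nu,k}(y)
$$
with a symmetric matrix $b^{(\nu)}$ of rank at most $4$, which is nonzero by \eqref{e:zero}. We normalize these matrices and pass to a convergent subsequence. Then $S_\nu$ tends locally uniformly to a symmetric polynomial $T\ne0$ of rank at most $4$ and degree less than $n$ in each variable.

The limits of $f_\nu$ and $g_\nu$ are $T(z,z)$ and $(\partial_x\partial_yT)(z,z)$. Their degrees are at most $2n-2$ and $2n-4$, so both vanish identically by Hurwitz's theorem. The identities \eqref{e:jets}, applied to $T$, give $\delta_4(T)=0$. By Lemma \ref{l:rank}, $T=0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}
All but one of our examples have the form $p=1+u$, $q=1-u$, for which
\begin{equation}\label{e:pm}
|p|^2-|q|^2=4\Re u\qquad\text{and}\qquad|p'|=|q'|.
\end{equation}
In particular, $p\not\sim q$ if $\Re u\not\equiv0$. The remaining example is a direct consequence of two known results. First, any $2d-2$ distinct points of $\C$ are the critical points of some rational function of degree $d\ge2$; this is the surjectivity of the Wronski map, see \cite{go,eg}. Second, by the theorem of Eremenko and Gabrielov \cite[Theorem 1]{eg}, a rational function all of whose critical points lie on a circle maps this circle into a circle of the Riemann sphere.

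\begin{lem}\label{l:eg}
Let $N\ge2$ and $Z\subset\T$ with $\#Z\le2N-4$. Then there are $p\not\sim q$ in $\frakP_N$ with $|p|=|q|$ on $\T$ and $|p'|=|q'|$ on $Z$.
\end{lem}
\begin{proof}
For $N=2$ take $p=1$ and $q=z$. For $N\ge3$ we may assume $\#Z=2N-4$. Let $F$ be a rational function of degree $N-1$ with critical set $Z$. It maps $\T$ into a circle, so after composition with a M\"obius transformation we have $|F|=1$ on $\T$. Write $F=p/q$ with coprime $p,q\in\frakP_N$. Then $p\not\sim q$, and $|p|=|q|\ne0$ on $\T$. On $Z$ we have $p'q=pq'$, and hence $|p'|=|q'|$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:lower}}]
(i) The functions $\Re u|_\T$ with $u\in\frakP_N$ form a real space of dimension $2N-1$. If $\#W\le2N-2$, a nonzero one vanishes on $W$, and \eqref{e:pm} shows that $(W,Z)$ is not determining. The bound for $\#Z$ is Lemma \ref{l:eg}. The second assertion follows from the first with $N=s$, by the substitution $z=e^{i\Omega t/(s-1)}$.

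(ii) Let $m:=\lceil\Omega L/\pi\rceil$. Since $m-1<\Omega L/\pi$, there is $\omega\in(\Omega/2,\Omega)$ such that the points $j\pi/\omega$, $0\le j<m$, lie in $[0,L]$. Let $W$ consist of these and of $s-2$ further points $t_1,\ldots,t_{s-2}\in[0,L]$. With $\gamma:=(\Omega-\omega)/s$, put
$$
u(t):=ie^{i\omega t}\prod_{k=1}^{s-2}\sin\big(\gamma(t-t_k)\big).
$$
This sum has at most $s-1$ terms, with frequencies in $[0,\Omega]$, so that $1\pm u\in\frakE_s(\Omega)$. On $\R$, its real part $-\sin(\omega t)\prod_k\sin(\gamma(t-t_k))$ vanishes on $W$ but not identically. Now apply \eqref{e:pm}.

(iii) Apply \eqref{e:pm} with $u(t)=ie^{i\pi t/h}$.
\end{proof}

\section{An Example with Eleven Measurements}\label{s:eleven}
By Theorem \ref{t:lower}(i), cubic polynomials require twelve samples of $|p|$ and $|p'|$ on $\T$. On the other hand, Vinzant \cite{vi} found eleven vectors which allow phase retrieval in $\C^4$, with a computer-assisted proof, and Huang and Kim \cite{hk} showed that ten never suffice. This optimal number is attained by samples of derivatives on $\T$, and the verification can be done by hand.

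\begin{thm}
Every $p\in\frakP_4$ is determined, up to global phase, by the values of $|p|$ at any seven points of $\T$, the values of $|p'|$ at the three cube roots of unity, and $|p'''(1)|$.
\end{thm}
\begin{proof}
Let $p=\sum\alpha_jz^j$ and $q=\sum\beta_jz^j$ have the same measurements. The Hermitian matrix $Y$ with entries $Y_{jk}=\alpha_j\ol{\alpha_k}-\beta_j\ol{\beta_k}$, $0\le j,k\le3$, has rank at most $2$, and $Y_{33}=0$ by the last measurement. The trigonometric polynomial $|p|^2-|q|^2=\sum Y_{jk}z^{j-k}$ has degree at most $3$ and seven zeros on $\T$. So it vanishes identically, and every diagonal of $Y$ sums to zero. Hence
$$
Y=\begin{pmatrix}
\ast&\ol a&-\ol c&0\\
a&\ast&-\ol a-\ol b&\ol c\\
-c&-a-b&\ast&\ol b\\
0&c&b&0
\end{pmatrix}
$$
for some $a,b,c\in\C$. On $\T$ we have, with a real constant $\kappa$,
$$
|p'|^2-|q'|^2=\sum jk\,Y_{jk}z^{j-k}=\kappa+2\Re\big((4b-2a)z+3cz^2\big).
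$$
At the cube roots of unity $z^2=\ol z$, so the three samples of the derivative give
\begin{equation}\label{e:cube}
\kappa=0\qquad\text{and}\qquad4b-2a=-3\ol c.
\end{equation}

Suppose that $c\ne0$. Then the second and fourth rows of $Y$ are linearly independent and span the row space. The first row has last entry zero, so it is a multiple of the fourth. This gives $\ol ab=-|c|^2$, and therefore
$$
|4b-2a|^2=16|b|^2+4|a|^2+16|c|^2\ge16|a||b|+16|c|^2=32|c|^2,
$$
which contradicts \eqref{e:cube}. Thus $c=0$, and \eqref{e:cube} shows that $|p'|=|q'|$ on all of $\T$. Since also $|p|=|q|$ on $\T$, Philipp's theorem yields $p\sim q$.
\end{proof}

\end{document}
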